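# ON A MINIMAX THEOREM FOR LEVEL SETS WITH SEVERAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**0.** Throughout, $C$ is a non-empty topological space, $D$ is a non-empty compact Hausdorff space, and $F(x,y)$ is a real function on $C\times D$, upper semi-continuous in $y$. We write

$$D_\gamma(x)=\{y\in D: F(x,y)\ge\gamma\},\qquad D_\gamma(x^1,\dots,x^k)=\bigcap_{i=1}^k D_\gamma(x^i)\quad(k\ge1).$$

Tuy [16], and later König [7], showed that the equality

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y)\tag{0.1}$$

follows from semi-continuity in $x$ and connectedness conditions on the level sets in both variables. We consider the following question: what takes the place of (0.1) if, in one of the variables, intersections of level sets may have up to $m$ components?

The answer involves the numbers

$$\alpha_k=\inf_{x^1,\dots,x^k\in C}\ \max_{y\in D}\ \min_i F(x^i,y),\qquad \beta_k=\sup_{y^1,\dots,y^k\in D}\ \inf_{x\in C}\ \max_i F(x,y^i).$$

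The two sides of (0.1) are $\alpha=\alpha_1$ and $\beta=\beta_1$.

Theorem 1 gives $\beta=\alpha_m$. Where Tuy asks that every pair of points of $C$ be suitably joined, it asks this only of some pair among any $m+1$ points. It also requires a semi-continuity condition in $x$, and that the non-empty sets $D_\gamma(x^1,\dots,x^k)$, at levels $\gamma$ tending to $\alpha_m$, have no reduced cohomology in degrees below $m$. For $m=1$ the last requirement is connectedness, and we recover Theorems 1 and 2 of [16] and König's theorem for closed level sets in $D$. Theorem 2 gives $\alpha=\beta_m$ under dual assumptions, with the $m$ components in $D$ and the cohomological condition on compact subsets of $C$. Theorem 3 shows that in Theorem 1 the index $m$ cannot be lowered and no cohomological degree can be left out.

The new cases are $m\ge2$, in which (0.1) itself may fail. To my knowledge they are new even for quasiconvex-quasiconcave functions (Corollary 1.3). No dimension enters the statements. Unlike the proofs in [16], ours use some algebraic topology, chiefly the Mayer–Vietoris sequence and the continuity of Čech cohomology.

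**1.** We denote by $\tilde H^q$ reduced Čech cohomology over a fixed field $\Lambda$, with $\tilde H^{-1}(\emptyset)=\Lambda$ and $\tilde H^{-1}(A)=0$ for $A\ne\emptyset$. A compact Hausdorff space $A$ is *$p$-acyclic* if it is non-empty and $\tilde H^q(A)=0$ for $0\le q\le p$. Thus $0$-acyclic means non-empty and connected, and a contractible compact space is $p$-acyclic for every $p$.

Let $m\ge1$ and $\eta\le\gamma$. We call $F$ *connected of order $m$ at the levels $(\eta,\gamma)$* if

(i) every non-empty set $D_\gamma(x^1,\dots,x^k)$ is $(m-1)$-acyclic;

(ii) for any $a^0,\dots,a^m\in C$ there are indices $i\ne j$ such that $a^i$ and $a^j$ lie in the same component of

$$\Gamma(a^0,\dots,a^m)=\{x\in C: D_\gamma(x)\subset D_\eta(a^0)\cup\dots\cup D_\eta(a^m)\}.$$

The idea of imposing the two conditions at different levels appears in Oettli and Schläger [9].

**THEOREM 1.** *Let $m\ge1$, and suppose that*

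(1) *$D$ is compact Hausdorff and $F$ is upper semi-continuous in $y$;*

(2) *there are real numbers $\eta_s\le\gamma_s\le\alpha_m$ $(s=1,2,\dots)$ with $\eta_s\to\alpha_m$ such that $F$ is connected of order $m$ at the levels $(\eta_s,\gamma_s)$;*

(3) *for each $s$ and each $x\in C$ at least one of the following holds:*

(U) *every open set containing $D_{\gamma_s}(x)$ contains $D_{\gamma_s}(x')$ for all $x'$ near $x$;*

(L) *$\gamma_s<\alpha_m$, and every function $F(\cdot,y)$ is lower semi-continuous at $x$.*

*Then $\beta=\alpha_m$, that is,*

$$\sup_{y\in D}\inf_{x\in C}F(x,y)=\inf_{x^1,\dots,x^m\in C}\ \max_{y\in D}\ \min_{1\le i\le m}F(x^i,y).\tag{1.1}$$

*In particular,* (0.1) *holds if and only if any $m$ of the sets $D_\alpha(x)$ have a common point.*

Since $\beta\le\alpha_m<+\infty$ always, (1.1) is trivial if $\alpha_m=-\infty$. We disregard this case in the corollaries.

The proof needs two lemmas. They rest on the following standard facts about closed subsets of $D$ (see [14], Chapter 6).

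(A) For $q\ge0$ there is an exact sequence, natural with respect to inclusions,

$$\tilde H^{q-1}(A)\oplus\tilde H^{q-1}(B)\to\tilde H^{q-1}(A\cap B)\xrightarrow{\ \delta\ }\tilde H^q(A\cup B)\to\tilde H^q(A)\oplus\tilde H^q(B).$$

(B) If $A\subset U$ and a class in $\tilde H^q(U)$ vanishes on $A$, then it vanishes on a closed neighbourhood of $A$ in $U$.

To closed sets $A_0,\dots,A_n$ with empty intersection we attach a class

$$\omega(A_0,\dots,A_n)\in\tilde H^{n-1}(A_0\cup\dots\cup A_n).$$

For $n=0$ it is $\omega(\emptyset)=1$. For $n\ge1$ it is $\delta\,\omega(A_0\cap A_n,\dots,A_{n-1}\cap A_n)$, where $\delta$ belongs to the pair $A_0\cup\dots\cup A_{n-1}$, $A_n$. By naturality, for closed sets $A_i'\subset A_i$,

$$\omega(A_0,\dots,A_n)\big|_{A_0'\cup\dots\cup A_n'}=\omega(A_0',\dots,A_n').\tag{1.2}$$

The first lemma is a known special case of the nerve theorem; compare Montejano [8].

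**LEMMA 1.1.** *Let $A_0,\dots,A_n$ be closed subsets of $D$.*

(a) *If every intersection of one or more of them is $p$-acyclic, so is their union.*

(b) *If they have no common point, and every intersection of at least one and at most $n$ of them is $(n-1)$-acyclic, then $\tilde H^{n-1}(A_0\cup\dots\cup A_n)$ is one-dimensional and is spanned by $\omega(A_0,\dots,A_n)$.*

Proof. Both assertions are clear for $n=0$. Let $n\ge1$, put $W=A_0\cup\dots\cup A_{n-1}$, and argue by induction.

In (a), the sets $W$, $A_n$ and $W\cap A_n=\bigcup_{i<n}(A_i\cap A_n)$ are $p$-acyclic, and (A) gives the result.

In (b), the sets $W$ and $A_n$ are $(n-1)$-acyclic, the former by (a). Hence $\delta:\tilde H^{n-2}(W\cap A_n)\to\tilde H^{n-1}(W\cup A_n)$ is an isomorphism. It remains to apply the inductive hypothesis to the sets $A_i\cap A_n$, $i<n$.

**LEMMA 1.2.** *Let $k\ge m$ and $\eta\le\gamma\le\alpha_k=\alpha_m$. Suppose that* (i) *holds, and that each $x\in C$ satisfies* (U) *or* (L) *with $\gamma$ in place of $\gamma_s$. If $D_\eta(a^0,\dots,a^k)=\emptyset$, then $a^0,\dots,a^m$ lie in $m+1$ different components of $\Gamma=\Gamma(a^0,\dots,a^m)$. Moreover, $D_\eta(a^0)\cup\dots\cup D_\eta(a^m)$ contains a compact set $U$ with $\tilde H^{m-1}(U)\ne0$.*

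Proof. We shall construct a locally constant function $\varphi:\Gamma\to\Lambda$ which equals $1$ at $a^0$ and $0$ at $a^1,\dots,a^m$. As the hypotheses are symmetric in $a^0,\dots,a^m$, this will prove the first assertion.

Let $D'=D_\gamma(a^{m+1},\dots,a^k)$, or $D'=D$ if $k=m$, and put

$$K(x)=D'\cap D_\gamma(x),\qquad A_i=K(a^i),\qquad E_i=D'\cap D_\eta(a^i)\quad(0\le i\le m),$$

$$U=E_0\cup\dots\cup E_m,\qquad W=A_1\cup\dots\cup A_m,\qquad L=A_1\cap\dots\cap A_m.$$

Since $\gamma\le\alpha_k$, any $m$ of the sets $K(x)$ have a common point; in particular $L\ne\emptyset$. By (i), all non-empty finite intersections of the sets $K(x)$ are $(m-1)$-acyclic. We have $A_i\subset E_i$, and $K(x)\subset U$ for $x\in\Gamma$. The intersection of the sets $E_i$ lies in $D_\eta(a^0,\dots,a^k)=\emptyset$, so we may form

$$\xi=\omega(E_0,\dots,E_m)\in\tilde H^{m-1}(U).$$

Call a set $B$ *admissible* if it is the intersection of a non-empty finite family of sets $K(x)$ with $x\in\Gamma$, and has a point in common with the intersection of any $m-1$ of the sets $A_1,\dots,A_m$. For $m=1$ the last condition means $B\ne\emptyset$. Each $K(x)$ with $x\in\Gamma$ is admissible.

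We assign a scalar $c(B)$ to every admissible $B$. If $B\cap L\ne\emptyset$, then $\tilde H^{m-1}(B\cup W)=0$ by Lemma 1.1(a), and we put $c(B)=0$. If $B\cap L=\emptyset$, then Lemma 1.1(b) applies to $B,A_1,\dots,A_m$, and we define $c(B)$ by

$$\xi|_{B\cup W}=c(B)\,\omega(B,A_1,\dots,A_m).\tag{1.3}$$

In both cases

$$c(B)=0\iff\xi|_{B\cup W}=0.\tag{1.4}$$

Furthermore,

$$c(B')=c(B)\quad\text{whenever } B'\subset B\text{ are both admissible}.\tag{1.5}$$

If $B$ meets $L$, this follows from (1.4). Otherwise we restrict (1.3) to $B'\cup W$ and use (1.2).

Now put $\varphi(x)=c(K(x))$. By (1.2), $\xi$ restricts to $\omega(A_0,\dots,A_m)$, so $\varphi(a^0)=1$. In particular $\xi\neq0$, which proves the second assertion of the lemma. For $1\le i\le m$ the set $A_i$ contains $L$, so $\varphi(a^i)=0$. It remains to show that $\varphi$ is constant near a given $x\in\Gamma$.

*Suppose that $x$ satisfies* (L). Then $\gamma<\alpha_k$. So for each $i\in\{1,\dots,m\}$ there is $y^i\in D$ satisfying the $k$ inequalities

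$$F(x,y^i)>\gamma,\qquad F(a^j,y^i)>\gamma\quad(1\le j\le k,\ j\ne i).$$

For $x'\in\Gamma$ near $x$, lower semi-continuity gives $F(x',y^i)>\gamma$ for all $i$. The points $y^i$ then show that $K(x)\cap K(x')$ is admissible. By (1.5),

$$\varphi(x')=c\big(K(x)\cap K(x')\big)=\varphi(x).$$

*Suppose that $x$ satisfies* (U), and write $B=K(x)$. We claim that $B$ has a closed neighbourhood $N$ in $U$ such that $c(B')=c(B)$ for every admissible $B'\subset N$.

If $B$ meets $L$, then $\xi$ vanishes on $B\cup W$, and the claim follows from (B) and (1.4). If $B\cap L=\emptyset$, choose a closed neighbourhood $N_0$ of $B$ in $U$ disjoint from $L$. The class

$$\xi|_{N_0\cup W}-c(B)\,\omega(N_0,A_1,\dots,A_m)$$

vanishes on $B\cup W$ by (1.2) and (1.3). By (B), it vanishes on $N\cup W$ for some closed neighbourhood $N\subset N_0$ of $B$ in $U$. An admissible $B'\subset N$ misses $L$, and restriction to $B'\cup W$ gives $c(B')=c(B)$. This proves the claim.

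Let $G$ be the union of $D\setminus U$ and the interior of $N$ relative to $U$. It is open in $D$. It contains $D_\gamma(x)$, because $U\subset D'$ and hence $D_\gamma(x)\cap U\subset B$. By (U), for $x'\in\Gamma$ near $x$ we have $K(x')\subset G\cap U\subset N$, and therefore $\varphi(x')=\varphi(x)$.

Proof of Theorem 1. The sequence $\alpha_k$ is non-increasing and $\alpha_k\ge\beta$. Its limit is $\beta$. Indeed, if a real number $\theta$ is at most every $\alpha_k$, then the closed sets $D_\theta(x)$ have the finite intersection property, and so $\beta\ge\theta$.

Suppose that $\beta<\alpha_m$. Then there is $k\ge m$ with $\alpha_{k+1}<\alpha_k=\alpha_m$. Choose $s$ with $\eta_s>\alpha_{k+1}$. By the definition of $\alpha_{k+1}$, there are $a^0,\dots,a^k\in C$ such that $D_{\eta_s}(a^0,\dots,a^k)=\emptyset$. Lemma 1.2, applied at the levels $(\eta_s,\gamma_s)$, now contradicts (ii). Hence $\beta=\alpha_m$.

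The last assertion follows because $\alpha_m=\alpha$ exactly when any $m$ of the sets $D_\alpha(x)$ meet.

**COROLLARY 1.1.** *Let $F$ be either lower semi-continuous in $x$ or upper semi-continuous on $C\times D$. Suppose that, for some strictly increasing sequence $\theta_s\to\alpha_m$,*

(1) *every non-empty set $D_{\theta_s}(x^1,\dots,x^k)$ is $(m-1)$-acyclic;*

(2) *for every $s$ and every $B\subset D$, including $B=\emptyset$, the set $\{x\in C: F(x,y)\le\theta_s\text{ for all }y\in B\}$ has at most $m$ components.*

*Then $\beta=\alpha_m$. The same is true with $<$ in place of $\le$ in* (2).

Proof. Take $\eta_s=\theta_s$ and $\gamma_s=\theta_{s+1}$. Given $a^0,\dots,a^m$, let $B=D\setminus\bigcup_i D_{\eta_s}(a^i)$. In either version, the set in (2) contains all the $a^i$ and lies in $\Gamma(a^0,\dots,a^m)$. Two of the $a^i$ share one of its components, which gives (ii). Lower semi-continuity in $x$ gives (L). Joint upper semi-continuity gives (U), since $D$ is compact.

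For $m=1$ this is the theorem of König [7], in its form with closed level sets in a Hausdorff space $D$. The line of research begun by Wu Wen-tzun [18] and Tuy also includes [4], [6], [9], [12]. Some of these papers, like the Addendum of [16], use abstract or algebraic substitutes for connectedness, and we do not claim to contain those variants. Their minimax theorems conclude with (0.1), so they do not apply when $\beta<\alpha$.

**COROLLARY 1.2** (Tuy [16]). *Call a level $\gamma$ good if all sets $D_\gamma(x^1,\dots,x^k)$ are connected or empty, and any two points of $C$ are the ends of a path $u:[0,1]\to C$ with*

$$D_\gamma(u(t))\subset D_\gamma(u(t_0))\cup D_\gamma(u(t_1))\quad\text{whenever } t_0\le t\le t_1.\tag{1.6}$$

*Then* (0.1) *holds in each of the following cases:*

(a) *$\alpha$ is good and $F$ is upper semi-continuous in $x$;*

(b) *$\alpha$ is the limit of good levels $\gamma_s<\alpha$ and $F$ is lower semi-continuous in $x$.*

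Proof. If $\gamma$ is good, then $F$ is connected of order $1$ at the levels $(\gamma,\gamma)$. So (b) is a case of Theorem 1.

For (a), give $C$ the new topology generated by the sets $\{x: D_\alpha(x)\subset G\}$, with $G$ open in $D$. Then (U) holds everywhere at the level $\alpha$. We need only check that the paths $u$ remain continuous, and we do so by Tuy's compactness argument.

Let $D_\alpha(u(t))\subset G$ and $y\in D\setminus G$. By upper semi-continuity in $x$, the point $t$ has a neighbourhood $[t_0,t_1]$ in $[0,1]$ with $y\notin D_\alpha(u(t_0))\cup D_\alpha(u(t_1))$. The complement of this union is an open neighbourhood of $y$. By (1.6), it misses $D_\alpha(u(t'))$ for all $t'\in[t_0,t_1]$. Finitely many such neighbourhoods cover $D\setminus G$, so $D_\alpha(u(t'))\subset G$ for all $t'$ near $t$.

**COROLLARY 1.3.** *Let $C$ and $D$ lie in Hausdorff linear topological spaces, and suppose that*

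(1) *$D$ is compact and convex, and among any $m+1$ distinct points of $C$ some two span a segment contained in $C$;*

(2) *$F$ is quasiconcave in $y$, and quasiconvex in $x$ on each segment contained in $C$;*

(3) *each $F(\cdot,y)$ is lower semi-continuous and each $F(x,\cdot)$ is upper semi-continuous.*

*Then $\beta=\alpha_m$. If $F$ is moreover concave in $y$, then*

$$\beta=\inf\Big\{\max_{y\in D}\sum_{i=1}^m t_iF(x^i,y):\ x^i\in C,\ t_i\ge0,\ \sum_i t_i=1\Big\}.$$

Proof. The sets in (i) are compact and convex. If $[a^i,a^j]\subset C$, then $D_\gamma(x)\subset D_\gamma(a^i)\cup D_\gamma(a^j)$ for every $x$ on this segment, which gives (ii) with $\eta=\gamma$. So Theorem 1 applies with any sequence of levels strictly increasing to $\alpha_m$.

For the second formula, fix $x^1,\dots,x^m$ and apply the case $m=1$ to the function $\sum_i t_iF(x^i,y)$ of $t$ and $y$. This gives $\inf_t\max_y\sum_i t_iF(x^i,y)=\max_y\min_iF(x^i,y)$.

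The case $m=1$ is Sion's theorem [13] with $D$ compact. For $m=2$ the condition on $C$ is Valentine's three point property [17]. A filled five-pointed star has this property, although it is not a union of two convex sets.

The last formula says that the minimizing player has nearly optimal mixed strategies with at most $m$ atoms. The classical bound of Bohnenblust, Karlin and Shapley [2] is $\dim D+1$, and it comes from Helly's theorem. The topological Helly theorems of [3], [8] and the survey [10] likewise give bounds in terms of a dimension of the ambient space. Here $D$ may be infinite-dimensional.

**COROLLARY 1.4.** *Let $D$ be the sphere $S^n$, $n\ge1$, and suppose that*

(1) *$C$ has at most $n+1$ components;*

(2) *for all $\gamma<\alpha_{n+1}$ close enough to $\alpha_{n+1}$, every non-empty set $D_\gamma(x^1,\dots,x^k)$ is $n$-acyclic;*

(3) *$F$ is lower semi-continuous in $x$.*

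*Then $\beta=\alpha_{n+1}$.*

Proof. Otherwise we can apply Lemma 1.2 with $m=n+1$, as in the proof of Theorem 1. By Alexander duality, $\tilde H^n$ vanishes for every proper closed subset of $S^n$. Hence $U=S^n$, and so $\Gamma=C$. The lemma then gives $n+2$ components of $C$, contrary to (1).

This is a non-linear form of Fenchel's refinement of Carathéodory's theorem. Let $C\subset R^{n+1}$ be compact with at most $n+1$ components, and let $F(x,y)=\langle x,y\rangle$. If the origin is not in the convex hull of any $n+1$ points of $C$, then $\alpha_{n+1}>0$ by separation and compactness. For $\gamma>0$ the sets in (2) are traces on $S^n$ of closed convex cones containing no line, so they are contractible when non-empty. Thus $\beta>0$, and the origin is not in the convex hull of $C$. For this linear statement, and for related fixed-point and degree arguments, see Hanner and Rådström [5] and Bárány and Karasev [1].

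**2.** So far we have weakened the connectedness assumed in the variable $x$. In this section the sets $D_\gamma(x^1,\dots,x^k)$ are allowed to be disconnected, and the acyclicity is required in $C$.

**THEOREM 2.** *Let $m\ge1$, and suppose that*

(1) *$D$ is compact Hausdorff, each $F(\cdot,y)$ is lower semi-continuous and each $F(x,\cdot)$ is upper semi-continuous;*

(2) *for every $\gamma<\alpha$, each set $D_\gamma(x^1,\dots,x^k)$ has at most $m$ components;*

(3) *each finite subset of $C$ lies in a compact Hausdorff subspace $Q\subset C$ such that, for $\gamma<\alpha$, $k\geq1$ and $y^1,\dots,y^k\in D$, the set $\{x\in Q: F(x,y^j)\le\gamma\text{ for all }j\}$ is empty or $(m-1)$-acyclic.*

*Then $\alpha=\beta_m$. More precisely, there are $y^1,\dots,y^m\in D$ with*

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\inf_{x\in C}\max_{1\le i\le m}F(x,y^i).\tag{2.1}$$

**LEMMA 2.1.** *Suppose that* (1) *and* (2) *hold, and let $\gamma<\alpha$ and $S\subset C$. Then $Y=\bigcap_{x\in S}D_\gamma(x)$ has at most $m$ components. Here $Y=D$ if $S=\emptyset$.*

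Proof. Fix $x\in C$. Any $m+1$ points of $D$ lie in $D_\theta(x)$ for sufficiently low $\theta<\alpha$, so two of them lie in a connected subset of $D$. This settles the case $S=\emptyset$.

Let $S\ne\emptyset$, and suppose that $Y$ has more than $m$ components. By repeatedly splitting a disconnected piece, we partition $Y$ into $m+1$ non-empty closed sets. These have pairwise disjoint open neighbourhoods $G_0,\dots,G_m$ in $D$. By compactness, some $D_\gamma(x^1,\dots,x^k)$ with all $x^i\in S$ lies in $G_0\cup\dots\cup G_m$. It contains $Y$ and so meets every $G_i$, contrary to (2).

Proof of Theorem 2. The right side of (2.1) never exceeds $\alpha$, so we may suppose $\alpha>-\infty$. Fix a non-empty $Q$ as in (3), and put

$$b=\sup_{y^1,\dots,y^m\in D}\ \min_{x\in Q}\ \max_i F(x,y^i).$$

We first show that $b\ge\alpha$. Suppose that $b<\alpha$, and consider $F'(y,x)=-F(x,y)$ on $D\times Q$, with $Q$ in the role of the compact space. For $F'$, the number $\alpha_m$ equals $-b$, and the number $\beta$ equals $-\inf_Q\sup_D F\le-\alpha$.

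Let $b<\lambda<\mu<\alpha$. We claim that $F'$ is connected of order $m$ at the levels $(-\mu,-\lambda)$. Condition (i) follows from (3). To check (ii), take $z^0,\dots,z^m\in D$ and set

$$S=\{x\in Q: F(x,z^i)>\mu\text{ for all }i\},\qquad Y=\bigcap_{x\in S}D_\mu(x).$$

All the $z^i$ lie in $Y$. If $y\in Y$, $x\in Q$ and $F(x,y)\le\lambda$, then $x\notin S$, so $F(x,z^i)\le\mu$ for some $i$. Thus $Y$ is contained in the set $\Gamma(z^0,\dots,z^m)$ formed for $F'$. By Lemma 2.1, two of the $z^i$ lie in one component of $Y$. This proves the claim.

Condition (L) holds for $F'$, and $\lambda,\mu$ can be taken arbitrarily close to $b$. Theorem 1 therefore gives $-b\le-\alpha$, a contradiction. Hence $b\ge\alpha$ for every $Q$.

Since each finite subset of $C$ lies in some $Q$, the closed sets

$$\{(y^1,\dots,y^m)\in D^m:\max_iF(x,y^i)\ge\theta\}\qquad(x\in C,\ \theta<\alpha)$$

have the finite intersection property. They have a common point by compactness, and this point satisfies (2.1).

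**COROLLARY 2.1.** *Let $C$ be a convex subset of a Hausdorff linear topological space, let $F$ be quasiconvex in $x$, and let assumptions* (1) *and* (2) *of Theorem 2 hold. Then* (2.1) *holds for some $y^1,\dots,y^m\in D$. If $F$ is convex in $x$, there are also $t_i\ge0$ with sum $1$ such that*

$$\inf_{x\in C}\sum_{i=1}^m t_iF(x,y^i)=\alpha.$$

Proof. Take for $Q$ the convex hull of the given finite set. For the last assertion, apply Sion's theorem to $\sum_it_iF(x,y^i)$, with $t$ ranging over the simplex. The supremum over $t$ is attained, since an infimum of continuous functions is upper semi-continuous.

When $C$ is convex, a gap in (0.1) is known to force several optimal replies under suitable hypotheses; see Ricceri [11]. Corollary 2.1 has a related reading: if $m$ points of $D$ do not suffice to secure the value $\alpha$, then some finite intersection of level sets has more than $m$ components. For $m=1$ and $F$ convex in $x$, compare Terkelsen [15].

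**3.** It remains to see whether Theorem 1 could be strengthened by lowering the index in its conclusion or by weakening (i).

**THEOREM 3.** (a) *For every $m\ge2$ there is a function satisfying the assumptions of Theorem 1 with $\beta<\alpha_{m-1}$.*

(b) *For all $n\ge m\ge1$ there is a function with $\beta=0$ and $\alpha_1=\dots=\alpha_n=1$ which satisfies those assumptions, except for the vanishing of $\tilde H^{m-1}$ in* (i).

(c) *For $0\le q\le m-2$ there is a function with $\beta=0$ and $\alpha_m=1$ which satisfies those assumptions, except for the vanishing of $\tilde H^q$ in* (i).

Thus every degree in (i) is needed. Without the top degree, no index $n$ depending only on $m$ would give $\beta=\alpha_n$.

The examples for (b) and (c) come from the following construction.

**LEMMA 3.1.** *Let $n\ge m$, and let $\mathcal P$ be a finite family of closed subsets of $D$ with empty intersection, any $n$ of which have a common point. Suppose that*

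$(*)$ *among any $m+1$ distinct members of $\mathcal P$, some two are the ends of a finite sequence of members, all contained in the union of these $m+1$, in which consecutive terms are comparable by inclusion.*

*Then there are a finite graph $C$ and a function $F$, upper semi-continuous in $y$, whose sets $D_1(x)$ are the members of $\mathcal P$, such that $\alpha_1=\dots=\alpha_n=1$, $\beta=0$, and* (ii) *and* (U) *hold with $\eta=\gamma=1$.*

Proof. Let $C$ be the graph with vertex set $\mathcal P$ in which distinct comparable sets are joined by an edge, regarded as a one-dimensional polyhedron. At a vertex $x$, let $K(x)$ be the corresponding set. In the interior of an edge, let $K(x)$ be the smaller of its two ends. Let $F(x,\cdot)$ be the indicator function of $K(x)$.

The values of $\alpha_k$ and $\beta$ are clear. We have $K(x')\subset K(x)$ for $x'$ near $x$, which gives (U). Each point $x$ is joined to the vertex $K(x)$ by a path on which $K$ is constant. This gives (ii) if two of the sets $K(a^i)$ coincide, and together with $(*)$ it gives (ii) otherwise.

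Proof of Theorem 3. (a) Let $C=\{1,\dots,m\}$ be discrete, let $D$ be the standard simplex in $R^m$, and put $F(i,y)=-y_i$. The level sets in $D$ are convex, and any system of $m+1$ points of $C$ contains a repetition. So the assumptions hold. Here $\beta=-1/m$ and $\alpha_{m-1}=0$.

(b) Let $D$ be the simplex with vertices $0,\dots,n$. For $\sigma\subset\{0,\dots,n\}$, let $K_\sigma$ be the union of the faces whose vertex sets do not contain $\sigma$. Note that $K_{\sigma\cup\tau}=K_\sigma\cup K_\tau$. Put

$$\mathcal P=\{K_\sigma:\ |\sigma|=1\ \text{ or }\ |\sigma|\ge m+1\}.$$

Each member omits at most one vertex, so any $n$ members meet. The $n+1$ facets belong to $\mathcal P$ and have no common point. The union of $m+1$ distinct members is again a member, which gives $(*)$.

A non-empty intersection of members lies in the face spanned by the vertices it contains, and includes the whole $(m-1)$-skeleton of that face. Its reduced cohomology therefore vanishes in degrees at most $m-2$. Lemma 3.1 gives the required function, with $\eta_s=\gamma_s=1$.

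(c) Let $D$ be the simplex with vertices $0,\dots,m$, and let $K_i$ be the facet opposite to $i$. Put $\rho=\{2,\dots,q+2\}$. Let $B$ be the union of the faces whose vertex sets contain neither $\rho\cup\{0\}$ nor $\rho\cup\{1\}$. Set $B_0=B\cap K_0$, $B_1=B\cap K_1$ and

$$\mathcal P=\{K_0,\dots,K_m,B_0,B,B_1\}.$$

Again each member omits at most one vertex, so any $m$ members meet, while the whole family has empty intersection.

To verify $(*)$, consider the chain

$$K_0\supset B_0\subset B\supset B_1\subset K_1.$$

Two chosen members among its first three terms are joined through $B_0$, which lies in both. Two among its last three terms are likewise joined through $B_1$. In the only remaining case, the $m+1$ chosen members are one of $K_0,B_0$, one of $K_1,B_1$, and all of $K_2,\dots,K_m$. A face of $B$ either misses a vertex of $\rho$, and then lies in some $K_j$ with $j\ge2$, or misses both $0$ and $1$, and then lies in $B_0$. Hence $B$ is contained in the union of the chosen members, and the chain gives $(*)$.

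Finally, a non-empty intersection of members is either a face $\Phi$ of $D$, which is contractible, or a set $\Phi\cap B$ for a face $\Phi\not\subset B$. In the second case the vertex set $V$ of $\Phi$ contains $\rho$, and $T=V\cap\{0,1\}$ is non-empty.

If $V$ has an element outside $\rho\cup T$, then $\Phi\cap B$ is a cone with that apex. Otherwise $\Phi\cap B$ is the union of the $q$-simplex spanned by $\rho$ and the join of its boundary with the simplex spanned by $T$. This join is contractible and meets the $q$-simplex exactly in its boundary, so $\Phi\cap B$ is homotopy equivalent to $S^q$.

Thus only $\tilde H^q$ can be non-zero, and Lemma 3.1 completes the proof.
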